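# Negative ridge regularization and the shortest data points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsigler and Bartlett bounded the risk of overparameterized ridge regression without assuming that the data have independent coordinates. They also showed that a negative penalty can reduce the risk by an arbitrarily large factor, but for this they assumed independence. We ask what remains of that gain when each data vector is multiplied by a bounded random scale $\sqrt s$. The answer is decided by the shortest data points. Suppose that the density of $s$ behaves like $(s-s_-)^{\beta-1}$ at the lower end $s_-$ of its support. Then the gain can be polynomial in the sample size $n$ if $\beta<1$. It is at most of order $\log^2 n$ if $\beta=1$, and it is bounded, whatever the signal and the noise, if $\beta>1$. We deduce this from matching upper and lower bounds on the optimal risk, which hold for general spectra, every fixed signal, and all penalties down to the pole of the estimator. For well-separated spikes and small noise, the gain converges to $(\mathbb E[s/(s-s_-)])^2$.

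## 1 Introduction

### 1.1 Motivation and our contribution

In overparameterized linear regression, the many directions of small variance act as a ridge penalty on the few directions of large variance. This implicit penalty can be too strong. Tsigler and Bartlett (2023, Section 8) showed that a negative explicit penalty can cancel almost all of it, provided that the coordinates of the data are independent.

For non-negative penalties, independence matters little. Multiplying each data vector by a random factor between $1$ and $2$ changes the optimal risk by at most a constant factor. We show that the same operation can remove all but a constant factor of the gain from negative regularization, and we determine when it does.

For example, take $k$ large eigenvalues, $p-k$ unit eigenvalues and a noiseless signal in the first $k$ components. Let the squared lengths of the data vectors be rescaled by $s$. With $U$ uniform on $[0,1]$, Corollary 3 and Theorem 4 give the following.

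| $s$ proportional to | best risk over $\lambda\ge0$, divided by best risk over all $\lambda$ |
|---|---|
| $1+U^2$ | of order $\min\{(n/k)^2,(p/n)^{2/3}\}$ |
| $1+U$ | of order $\log^2\min\{n/k,\,p/n\}$ |
| $1+\sqrt U$ | tends to $9$ |

The main difficulty is the lower bound. Close to its pole, the estimator is no longer a small perturbation of anything explicit, and we must exclude a lucky choice of $\lambda$ there.

Section 2 gives the setup and Section 3 the intuition. Section 4 states the results. Section 5 reduces the main theorem to statements that are proved in the appendices. Section 6 compares our bounds with earlier ones.

### 1.2 Related work

Kobak et al. (2020) exhibited a negative optimal penalty in a model with one spike. Wu and Xu (2020), Richards et al. (2021) and Patil et al. (2024) studied the sign of the optimal penalty in proportional asymptotics, with independent whitened coordinates. Cheng and Montanari (2024) derived dimension-free risk formulas for ridge regression, and Cheng (2026) did so for spectral filters, including negative ridge. Other ways to undo implicit shrinkage are studied by Freeman (2025), Zhao (2026), and Ranade and Sahai (2026).

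Fluctuating lengths are known to affect shrinkage estimators (El Karoui and Kösters, 2011). Shamir (2022) showed that interpolation weights each sample by the inverse squared norm of its tail, and this observation is our starting point. We know of no earlier analysis of near-critical negative penalties for such data.

## 2 Ridge regression setup

### 2.1 Covariate model

Let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$ and $p>n$. The following assumption is in force throughout.

***ScaleMix*$(K,L)$.** The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. copies of $\sqrt s\,\Sigma^{1/2}z$. The scale $s\in[1/L,L]$ has mean one and is independent of $z$. The vector $z$ is centered and isotropic, and for all symmetric $Q$ and $q>0$,
$$\mathbb P\big(|z^\top Qz-\operatorname{tr}Q|>K(\sqrt q\,\|Q\|_F+q\|Q\|)\big)\le2e^{-q}.$$

This Hanson–Wright property holds for independent sub-Gaussian coordinates, and also under convex concentration (Adamczak, 2015). It implies that the data are sub-Gaussian. We write $X=S^{1/2}Z\Sigma^{1/2}$, where $S=\operatorname{diag}(s_1,\dots,s_n)$ and $Z$ has rows $z^j$.

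The next assumption describes the shortest points.

***Edge*$(\beta)$.** For some $s_-$ and $\beta>0$, the variable $s-s_-$ has a density $\rho$ on $(0,\infty)$. It satisfies $\rho(h)\le Lh^{\beta-1}$ for all $h$, and $\rho(h)\ge h^{\beta-1}/L$ for $h\le1/L$.

Finally, put
$$\tau=\sum_{i>n}\lambda_i,\qquad \phi(\kappa)=\sum_i\min(1,\lambda_i/\kappa)^2 .$$
The function $\phi$ is non-increasing, and $\phi(\kappa/a)\le a^2\phi(\kappa)$ for $a\ge1$.

***EffDim*$(c_0)$.** $\;c_0\log^2n\le\phi(\tau/n)\le n/c_0$.

The ratio $\phi(\tau/n)/n$ is the order of the variance of the interpolator, so the upper inequality places us in the benign regime. The lower inequality excludes problems whose effective dimension is almost constant.

### 2.2 Learning procedure and excess risk

The responses are $y=X\theta^*+\varepsilon$ with a fixed $\theta^*\ne0$. The noise is independent of $X$ and has i.i.d. centered components of variance $v^2$. Let $\mu_n$ be the smallest eigenvalue of $XX^\top$. For $\lambda>-\mu_n$, put $A=XX^\top+\lambda I$ and $\hat\theta=X^\top A^{-1}y$. With $\|w\|_M^2=w^\top Mw$, the excess risk averaged over the noise is $R(\lambda)=B(\lambda)+v^2V(\lambda)$, where
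$$B(\lambda)=\|\theta^*-X^\top A^{-1}X\theta^*\|_\Sigma^2,\qquad V(\lambda)=\operatorname{tr}(X\Sigma X^\top A^{-2}).$$
Note that $V$ is decreasing. The *gain* from negative regularization is
$$G=\inf_{\lambda\ge0}R(\lambda)\Big/\inf_{\lambda>-\mu_n}R(\lambda).$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $K$, $L$, $\beta$ and the parameter $b$ of Theorem 1.

## 3 The story of the shortest data points

The next two paragraphs are informal. The Gram matrix of the tails of the data is close to $\tau S$. Hence the leading coordinates of $\hat\theta$ solve a weighted ridge problem, in which sample $j$ has weight $1/(\lambda+\tau s_j)$. The effective penalty is
$$\Big(\sum_j\frac{s_j}{\lambda+\tau s_j}\Big)^{-1}.$$

If all scales are equal, this tends to zero as $\lambda\downarrow-\tau$. Otherwise $\lambda$ has to stop near $-\tau s_{\min}$, where $s_{\min}=\min_js_j$. If many samples are almost as short as the shortest one, the sum still becomes large, and the estimator trades sample size for a smaller penalty. If few are, the sum saturates at $(n/\tau)\,\mathbb E[s/(s-s_-)]$. Lowering $\lambda$ further then only loads a handful of samples. The same integral test governs condensation in the ideal Bose gas.

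We now define the quantities that make this precise. Let $\Delta_j=s_j-s_{\min}$. For $u>0$, which measures the distance to the pole in units of $\tau$, put $T_q(u)=\sum_j(u+\Delta_j)^{-q}$ and
$$\kappa(u)=\tau/T_1(u),\qquad m(u)=uT_1(u),\qquad N(u)=T_1(u)^2/T_2(u).$$
Here $\kappa$ is the effective penalty, while $m$ and $N$ are two effective sample sizes. All three are non-decreasing; for $N$ this follows from the Cauchy–Schwarz inequality. Define
$$\tilde B(u)=\sum_i\lambda_i|\theta_i^*|^2\min\Big(1,\frac{\kappa(u)}{\lambda_i}\Big)^2,\qquad \tilde V(u)=\frac{\phi(\kappa(u))}{N(u)},\qquad \tilde R=\tilde B+v^2\tilde V .$$
Then $\tilde B$ is non-decreasing and $\tilde V$ decreases to zero. Since $\kappa(au)\le a\kappa(u)$,
$$\tilde R(au)\le a^2\tilde R(u)\qquad\text{for }a\ge1.\tag{1}$$

Replacing $T_q$ by $\bar T_q(u)=n\,\mathbb E(u+s-s_-)^{-q}$ gives deterministic versions $\bar\kappa,\bar m,\bar N,\bar R$ with the same properties. Under *Edge*$(\beta)$, their orders for $u\le1$ are as follows.

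| | $\bar\kappa(u)$ | $\bar m(u)$ | $\bar N(u)$ |
|---|---|---|---|
| $\beta<1$ | $(\tau/n)\,u^{1-\beta}$ | $nu^\beta$ | $nu^\beta$ |
| $\beta=1$ | $(\tau/n)/\log(e/u)$ | $nu\log(e/u)$ | $nu\log^2(e/u)$ |
| $\beta>1$ | $\tau/n$ | $nu$ | not needed |

## 4 Main results

Our first result holds for arbitrary scales. It gives the bias and variance as long as the effective sample size exceeds the effective dimension.

**Theorem 1.** *There are constants $c_1,b_0$, depending only on $K$ and $L$, with the following property. Fix $b\ge b_0$ and assume EffDim$(c_0)$ with $c_0$ large enough in terms of $K,L,b$. Condition on the scales, and call $u$ admissible if*
$$m(u)\ge c_1\,\phi(\kappa(u)/b).$$
*For an admissible $u$, put*
$$k=\#\{i:\lambda_i>\kappa(u)/b\},\qquad \lambda_u=u\tau-s_{\min}\sum_{i>k}\lambda_i .$$
*Then, with probability at least $1-1/n$:*

1. $u\tau/2\le\lambda_u+\mu_n\le3u\tau$;
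2. $B(\lambda_u)\asymp\tilde B(u)$ *and* $V(\lambda_u)\asymp\tilde V(u)$;
3. $B(\lambda)\gtrsim\tilde B(u)$ *for all $\lambda\ge\lambda_u$.*

The main theorem adds that nothing is gained beyond the admissible range.

**Theorem 2.** *Assume Edge$(\beta)$ and EffDim$(c_0)$, with $c_0$ large enough in terms of $K,L,\beta$. Let $\bar u\in(0,1]$ be the solution of $\bar m(u)=\phi(\bar\kappa(u))$. For each $\theta^*$ and $v$, with probability at least $1-c/n$ for an absolute constant $c$,*
$$\inf_{\lambda>-\mu_n}R(\lambda)\asymp\inf_{u\ge\bar u}\bar R(u),\qquad \inf_{\lambda\ge0}R(\lambda)\asymp\inf_{u\ge1}\bar R(u).$$
*In particular,*
$$G\lesssim\begin{cases}\bar u^{-2(1-\beta)}&\text{if }\beta<1,\\ \log^2(e/\bar u)\lesssim\log^2n&\text{if }\beta=1,\\ 1&\text{if }\beta>1.\end{cases}$$
*The bounds in terms of $\bar u$ are attained when $v=0$ and $\theta^*$ is supported on $\{i:\lambda_i\ge\tau/n\}$.*

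For spiked covariances the gain is explicit at every small noise level. The subscripts $0{:}k$ and $k{:}\infty$ denote the first $k$ coordinates and the remaining ones.

**Corollary 3.** *In Theorem 2, let $k\le n\le p/2$, $\lambda_k\ge p/n$, $\lambda_{k+1}=\dots=\lambda_p=1$ and $\theta^*_{k:\infty}=0$. Put $\nu=v^2n^2/(p^2\|\theta^*\|_{\Sigma^{-1}}^2)$ and suppose that $\nu(k/n+n/p)\le1$. If $\beta<1$, then*
$$G\asymp\max\Big\{\Big(\frac kn\Big)^{\frac1\beta},\ \Big(\frac np\Big)^{\frac1{2-\beta}},\ \Big(\frac{\nu k}n\Big)^{\frac1{2-\beta}},\ \Big(\frac{\nu n}p\Big)^{\frac1{4-3\beta}}\Big\}^{-2(1-\beta)} .$$
*If $\beta=1$, then $G\asymp\log^2(e+1/\omega)$, where $\omega=(1+\nu)(k/n+n/p)$.*

*Proof.* For $u\in[\bar u,1]$ we have $\bar\kappa\ge1$, since otherwise $\phi(\bar\kappa)=p>\bar m$. Hence $\phi(\bar\kappa)\asymp k+p/\bar\kappa^2$. Also $\inf_{u\ge1}\bar R\asymp\bar R(1)\asymp(p/n)^2\|\theta^*\|^2_{\Sigma^{-1}}$. For $\beta<1$ the table gives
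$$\bar R(u)/\bar R(1)\asymp u^{2-2\beta}+\nu\Big(\frac kn\,u^{-\beta}+\frac np\,u^{\beta-2}\Big).$$
The first two entries of the maximum determine $\bar u$. The last two are the points where the first term meets each of the other terms.

For $\beta=1$, write $\ell=\log(e/u)$. The bias term is of relative order $\ell^{-2}$. The least $u\ge\bar u$ at which it dominates satisfies $\omega/\ell\lesssim u\lesssim\omega\ell^2$, so $\ell\asymp\log(e+1/\omega)$. ∎

Under an asymptotic form of the three conditions of Tsigler and Bartlett, with well-separated spikes, the gain has an exact limit.

**Theorem 4.** *Let $n\to\infty$ with $K$, $L$ and the law of $s$ fixed, under the assumptions of Theorem 2. Let $k=o(n)$, put $B_0=(\tau/n)^2\|\theta^*_{0:k}\|^2_{\Sigma_{0:k}^{-1}}$, and suppose that*
$$\begin{aligned}&\text{spectral jump:}&&\lambda_{k+1}=o(\tau/n),\quad\tau/n=o(\lambda_k),\\&\text{small noise:}&&v^2\phi(\tau/n)/n=o(B_0),\\&\text{small tail signal:}&&\|\theta^*_{k:\infty}\|^2_{\Sigma_{k:\infty}}=o(B_0).\end{aligned}$$
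*Then, in probability,*
$$G\longrightarrow\Big(\mathbb E\,\frac{s}{s-s_-}\Big)^2 .$$
*The limit is finite if and only if $\beta>1$.*

## 5 Structure of the proof

Theorem 1 is proved in Appendix B. Its lower bound on the bias follows from one inequality: a suitable norm of the dual vector $A^{-1}X\theta^*$ is controlled by the prediction error.

Between $\lambda_u$ and the pole, the same argument controls all dual coordinates except those of the samples for which $\lambda+s_j\sum_{i>k}\lambda_i$ nearly vanishes. If these samples are few, they are nearly orthogonal to each other and to the signal, so any weight placed on them also causes error. This gives the following statement, proved in Appendix C.

**Proposition 5 (No gain near the pole).** *There is a constant $c_2$, depending only on $K$ and $L$, with the following property. In Theorem 1, suppose that $m(u)=c_1\phi(\kappa(u)/b)$. Suppose also that, for some $\epsilon\in[c_2/b,1/2]$, every interval of length $12\epsilon u$ contains at most $m(u)/c_2$ of the scales. Then, with probability at least $1-2/n$, we have $B(\lambda)\gtrsim\tilde B(u)$ for all $\lambda>-\mu_n$.*

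The facts that we need about the scales are proved in Appendix D. Put $\beta'=\min(\beta,1)$.

**Lemma 6 (The scales).** *Assume Edge$(\beta)$. There are constants $C,c_3$, depending only on $L$ and $\beta$, such that the following hold with probability at least $1-1/n$, where $u_0=(c_3\log n/n)^{1/\beta'}$.*

1. *Every interval of length $h$ contains at most $C(nh^{\beta'}+\log n)$ scales.*
2. *$T_1(u)\asymp\bar T_1(u)$ for all $u\ge u_0$. The same holds for $T_2$ if $\beta\le1$ or $u\ge1$. The constants depend only on $L$ and $\beta$.*
3. *If $\beta>1$, $u\ge u_0$ and $0<y\le1$, then*
$$\sum_{j:\Delta_j\le y}\frac1{u+\Delta_j}\le Cn\Big(y^{\beta-1}+\Big(\frac{\log n}n\Big)^{1-1/\beta}\log n+\frac{\log n}{nu}\Big).$$

**Proof of Theorem 2.** Condition on scales that satisfy Lemma 6. We choose the constants in the order $\epsilon$, $b$, $c_0$.

*The end of the admissible range.* The function $m(u)-c_1\phi(\kappa(u)/b)$ is continuous and non-decreasing. It is negative for small $u$ because $p>n$. It is positive at $u=1/L$ by *EffDim*, because $m(1/L)\ge n/(1+L^2)$ and $\kappa(1/L)\ge\tau/(Ln)$. Let $u_*\le1/L$ be a zero.

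Since $\kappa(u_*)\le(1+L)\tau/n$ and we may take $b\ge1+L$, we have $m(u_*)\ge c_0\log^2n$. On the other hand, $m(u_0)\le C\log^2n$ by Lemma 6 and the table. Hence $u_*>u_0$, and $m(u_*)\ge nu_*^{\beta'}/C$ with $C$ independent of $b$.

By Lemma 6(1), the interval condition of Proposition 5 therefore holds at $u_*$ for a small constant $\epsilon$ that does not depend on $b$. Take $b=\max(b_0,4L,c_2/\epsilon)$. Proposition 5 gives $B(\lambda)\gtrsim\tilde B(u_*)$ for all $\lambda>-\mu_n$.

*Balancing bias and variance.* Let $u_1$ be admissible, and suppose that $B\gtrsim\tilde B(u_1)$ on a set $\Lambda$ of penalties. Let $u^\circ$ be the least $u\ge u_1$ with $\tilde B(u)\ge v^2\tilde V(u)$. By monotonicity,
$$\inf_{u\ge u_1}\tilde R(u)\asymp\tilde R(u^\circ)\asymp\tilde B(u^\circ).$$
We claim that $R\gtrsim\tilde B(u^\circ)$ on $\Lambda$. This is the hypothesis if $u^\circ=u_1$. Otherwise $\tilde B=v^2\tilde V$ at $u^\circ$. Theorem 1 then bounds $B(\lambda)$ from below for $\lambda\ge\lambda_{u^\circ}$. Since $V$ decreases, it also bounds $V(\lambda)$ from below for $\lambda\le\lambda_{u^\circ}$.

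Apply this with $u_1=u_*$ and $\Lambda=(-\mu_n,\infty)$. Together with the upper bound at $\lambda_{u^\circ}$, it gives $\inf_\lambda R\asymp\inf_{u\ge u_*}\tilde R$.

Next apply it with $u_1=1/L$ and $\Lambda=[0,\infty)$, which is allowed because $\lambda_{1/L}\le0$. We have $\sum_{i>k}\lambda_i\le\tau+n\kappa(u)/b\le\tau+\tau(u+L)/(4L)$, so $\lambda_u\ge0$ for $u\ge2L$. The upper bound at $u=2L^2u^\circ$ and (1) now give $\inf_{\lambda\ge0}R\asymp\inf_{u\ge1}\tilde R$.

*Passing to deterministic quantities.* By *EffDim*, $\bar m(1)\ge\phi(\bar\kappa(1))$, so $\bar u\le1$. By Lemma 6, $\bar m(u_*)\asymp\phi(\bar\kappa(u_*))$. The table shows that $\bar m/\phi(\bar\kappa)$ grows by a factor $\gtrsim a^{\beta'/2}$ from $u$ to $au\le1$. Hence $u_*\asymp\bar u$.

If $\beta\le1$, then $\tilde R\asymp\bar R$ on $[u_*,\infty)$, and (1) gives the two formulas. If $\beta>1$, then $\kappa\asymp\tau/n$ on $[u_*,1]$ and $\bar\kappa\asymp\tau/n$ on $(0,1]$. All the infima are then comparable to those over $u\ge1$, where $\tilde R\asymp\bar R$.

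Finally, $\bar R(1)\le(\bar\kappa(1)/\bar\kappa(u))^2\bar R(u)$ for $u\le1$. The two sides are comparable when $v=0$ and $\theta^*$ is supported on $\{i:\lambda_i\ge\tau/n\}$. The claims about $G$ follow from the table and $\bar u\gtrsim u_0$. ∎

## 6 Comparison to other works

For $u\ge1$ we have $\kappa(u)\asymp u\tau/n$ and $N(u)\asymp n$, and Theorem 1 has the form of the bounds of Tsigler and Bartlett (2023). The separation of the leading eigendirections comes from Bartlett et al. (2020). Equation (8) below is a form of the identity that Tsigler and Bartlett use for those directions.

Under *Edge*$(\beta)$ and for small $u$, the regularized Gram matrix of the tails has condition number of order $1/u$. The upper bounds of Tsigler and Bartlett, McRae et al. (2022) and Barzilai and Shamir (2024) lose powers of this condition number. Ours lose nothing, because we compare that matrix with a diagonal matrix rather than with a multiple of the identity. Our lower bounds also cover the whole critical range and need no prior on the signs of $\theta^*$.

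Lee and Schnelli (2016) found a transition in the edge exponent for the extreme eigenvectors of deformed Wigner matrices. Theirs is governed by the integrability of the inverse square of the distance to the edge, and occurs at $\beta=2$ in our parametrization. Ours is governed by the first inverse power.

## 7 Conclusions

The spectrum, the signal and the noise determine the order of the best risk over non-negative penalties. For negative penalties they do not, even among sub-Gaussian data whose lengths vary by a constant factor. The missing information is the lower edge of the distribution of lengths.

The obstruction comes from using the same penalty for every sample. If the scales were known, replacing $\lambda I$ by $\lambda S$ would reduce the problem to equal scales. We have not studied the estimation of the scales, or penalties beyond the first pole.

## Appendix A. Concentration inequalities

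**Lemma 7.** *Let $P$ be a deterministic diagonal matrix with $0\preceq P\preceq\pi I$. Each of the following holds with probability at least $1-2e^{-q}$, with $C$ depending only on $K$. In (a) and (b) we require $q\ge2$ and $\operatorname{tr}P\le q\pi$.*

*(a) For a fixed matrix $Q$,*
$$\|P^{1/2}ZQ\|\le C\sqrt\pi\,(\|Q\|_F+\sqrt q\,\|Q\|).$$

*(b) For a fixed symmetric $Q$,*
$$\|P^{1/2}(ZQZ^\top-\operatorname{tr}(Q)I)P^{1/2}\|\le C\pi(\sqrt q\,\|Q\|_F+q\|Q\|).$$

*(c) For a fixed $U$ with $k$ orthonormal columns,*
$$\|U^\top Z^\top PZU-\operatorname{tr}(P)I\|\le C\big(\sqrt{\pi(k+q)\operatorname{tr}P}+\pi(k+q)\big).$$

*Proof.* The rows of $Z$ are independent, centered and sub-Gaussian. Hence $\langle Z,M\rangle$ has sub-Gaussian norm at most $C\|M\|_F$ for every $M$. Talagrand's comparison inequality and Chevet's inequality (Vershynin, 2018, Sections 8.6–8.7) then give, for fixed $M_1$ and $M_2$,
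$$\big\|\,\|M_1ZM_2\|\,\big\|_{L^q}\le C\big(\|M_1\|_F\|M_2\|+\|M_1\|\|M_2\|_F+\sqrt q\,\|M_1\|\|M_2\|\big).$$
This proves (a) in $L^q$.

For (b), let $\Pi$ be the projection on a uniformly random set of indices. The off-diagonal part of the matrix equals $4\,\mathbb E_\Pi[P^{1/2}\Pi ZM_2]$, where $M_2=QZ^\top(I-\Pi)P^{1/2}$. For fixed $\Pi$, the matrices $\Pi Z$ and $M_2$ are independent. Conditionally on $M_2$, the $L^q$ norm of $\|P^{1/2}\Pi ZM_2\|$ is therefore at most $C\sqrt\pi(\|M_2\|_F+\sqrt q\|M_2\|)$.

Part (a) controls $\|M_2\|$ in $L^q$. Bernstein's inequality for $\sum_jP_{jj}\|Qz^j\|^2$ bounds $\|M_2\|_F$ in $L^q$ by $C\sqrt{q\pi}\,\|Q\|_F$. The diagonal part has $L^q$ norm at most $C(\sum_jP_{jj}^q)^{1/q}(\sqrt q\|Q\|_F+q\|Q\|)$, and $\sum_jP_{jj}^q\le q\pi^q$. Markov's inequality finishes (a) and (b).

Part (c) is Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^k$. ∎

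## Appendix B. Bias and variance: proof of Theorem 1

Here and in Appendix C, the constants $C$ do not depend on $b$. Write $\kappa=\kappa(u)$ and $m=m(u)$, so that $u\tau=m\kappa$. Abbreviate $0{:}k$ to $\mathrm h$ and $k{:}\infty$ to $\mathrm t$. Terms with index $\mathrm h$ are absent if $k=0$.

Let $b_0\ge1+L$. Then $m\ge c_0\log^2n$. For $u\le1$ this follows from admissibility and $\kappa/b\le\tau/n$. For $u>1$ it follows from $m\ge n/(1+L)$. We may therefore take union bounds over $O(n^2)$ events of probability $Ce^{-c_0\log^2n/C}$.

### B.1 The good event

Put $Y=Z\Sigma^{1/2}$, $\tau_k=\sum_{i>k}\lambda_i$ and $\Gamma=\operatorname{diag}(\min(\lambda_i,\kappa/b))$. Define
$$E=Y_{\mathrm t}Y_{\mathrm t}^\top-\tau_kI,\qquad D_\lambda=\tau_kI+\lambda S^{-1},\qquad D=D_{\lambda_u},\qquad W=D^{-1}.$$
The diagonal entries of $W$ are $w_j=s_j/d_j$, where $d_j=u\tau+\tau_k\Delta_j$.

Admissibility gives $k\le m/c_1\le n$ and $\|\Gamma\|_F^2\le m\kappa^2/b^2$. Hence $\tau\le\tau_k\le\tau+n\kappa$. Since $n\kappa\le\tau(u+L)$,
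$$\tau(u+\Delta_j)\le d_j\le(1+L)\,\tau(u+\Delta_j).$$
Thus $\|W\|\le L/(m\kappa)$ and $1/(C\kappa)\le\operatorname{tr}W\le L/\kappa$.

Apply Lemma 7(a,b) with $P=W$ and $q=m$. With $\eta=C/b$, which we may assume to be small, we get
$$\|W^{1/2}EW^{1/2}\|\le\eta,\qquad\|W^{1/2}Z\Gamma\|\le\eta\sqrt\kappa.\tag{2}$$
Next apply Lemma 7(c) and the Hanson–Wright property with $q=m/c_1$. If $c_1$ is large, then
$$\tfrac12\operatorname{tr}(W)I\preceq Z_{\mathrm h}^\top WZ_{\mathrm h}\preceq2\operatorname{tr}(W)I,\qquad\max_jw_j\|z^j_{\mathrm h}\|^2\le\tfrac14\operatorname{tr}W,\tag{3}$$
$$\|Y_{\mathrm t}\theta^*_{\mathrm t}\|_W^2\le2\operatorname{tr}(W)\,\|\theta^*_{\mathrm t}\|^2_{\Sigma_{\mathrm t}}.\tag{4}$$
We work on these events.

### B.2 Two inequalities for the dual vector

For $\lambda>-\mu_n$, let
$$a=(YY^\top+\lambda S^{-1})^{-1}Y\theta^*,\qquad e=\theta^*-Y^\top a,\qquad\zeta=\Sigma_{\mathrm h}^{1/2}e_{\mathrm h}.$$
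Since $A=S^{1/2}(YY^\top+\lambda S^{-1})S^{1/2}$, we have $B(\lambda)=\|e\|_\Sigma^2$.

Define the norm $\alpha(a)=\sqrt\kappa\,\|a\|_D$ and the vector $f=\Gamma\Sigma^{-1/2}\theta^*$. Then
$$\|\theta^*_{\mathrm t}\|_{\Sigma_{\mathrm t}}^2\le\|f\|^2\le\tilde B(u)\le b^2\|f\|^2.$$
We have $f=\Gamma\Sigma^{-1/2}e+\Gamma Z^\top a$ and $\Gamma\preceq\Sigma$. So for any decomposition $a=a'+a''$, (2) gives
$$\|f-\Gamma Z^\top a'\|\le\|e\|_\Sigma+\eta\,\alpha(a'').\tag{5}$$
In particular, $\|f\|\le\|e\|_\Sigma+\eta\,\alpha(a)$.

The equation that defines $a$ can be written as
$$D_\lambda a=Z_{\mathrm h}\zeta+Y_{\mathrm t}\theta^*_{\mathrm t}-Ea.\tag{6}$$
By (2)–(5),
$$\sqrt\kappa\,\|D_\lambda a\|_W\le C(\|\zeta\|+\|\theta^*_{\mathrm t}\|_{\Sigma_{\mathrm t}})+\eta\,\alpha(a)\le C\|e\|_\Sigma+C\eta\,\alpha(a).\tag{7}$$

### B.3 Bias

Let $\lambda\ge\lambda_u$. The matrices $D_\lambda\succeq D$ are diagonal, so the left side of (7) is at least $\alpha(a)$. For $b_0$ large this gives $\alpha(a)\le C\|e\|_\Sigma$. Then (5) gives $\|f\|\le C\|e\|_\Sigma$, which proves part 3.

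Put $g=\Sigma_{\mathrm h}^{-1/2}\theta^*_{\mathrm h}$. Combining $Z_{\mathrm h}^\top a=g-\Sigma_{\mathrm h}^{-1}\zeta$ with (6) gives, for $\lambda\ge\lambda_u$,
$$\big(\Sigma_{\mathrm h}^{-1}+Z_{\mathrm h}^\top(D_\lambda+E)^{-1}Z_{\mathrm h}\big)\zeta=g-Z_{\mathrm h}^\top(D_\lambda+E)^{-1}Y_{\mathrm t}\theta^*_{\mathrm t}.\tag{8}$$
At $\lambda=\lambda_u$ we have $D/2\preceq D+E\preceq3D/2$. Hence (3) and (4) yield $\|\zeta\|\le C(\kappa\|g\|+\|\theta^*_{\mathrm t}\|_{\Sigma_{\mathrm t}})\le Cb\|f\|$. The first inequality in (7) then gives $\alpha(a)\le Cb\|f\|$. Finally,
$$\|e_{\mathrm t}\|_{\Sigma_{\mathrm t}}\le\|\theta^*_{\mathrm t}\|_{\Sigma_{\mathrm t}}+\eta\,\alpha(a).$$
Thus $B(\lambda_u)\asymp\|f\|^2\asymp\tilde B(u)$.

### B.4 The pole

Let $H=YY^\top+\lambda_uS^{-1}=D+E+Y_{\mathrm h}Y_{\mathrm h}^\top$. Then $D/2\preceq H\preceq\frac32(D+Y_{\mathrm h}Y_{\mathrm h}^\top)$. By the Woodbury formula and (3),
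$$(D+Y_{\mathrm h}Y_{\mathrm h}^\top)^{-1}\succeq W-\frac2{\operatorname{tr}W}\,WZ_{\mathrm h}Z_{\mathrm h}^\top W.$$
The second part of (3) now gives
$$w_j/3\le(H^{-1})_{jj}\le2w_j\qquad\text{for all }j.\tag{9}$$
At $\lambda_u$ we have $A=S^{1/2}HS^{1/2}\succeq(u\tau/2)I$. For the index $j$ of the smallest scale, (9) gives $(A^{-1})_{jj}\ge1/(3u\tau)$. This proves part 1.

### B.5 Variance

By block inversion, the $j$-th column of $Y^\top H^{-1}$ equals $(H^{-1})_{jj}\,e^{(j)}$. Here $e^{(j)}$ is the error vector $e$ for the sample without its $j$-th point, with the target $\Sigma^{1/2}z^j$ in place of $\theta^*$.

Deleting a point preserves (2). It also preserves the first part of (3), with $1/4$ in place of $1/2$. Inequality (4) holds for the new target with high probability, because $z^j$ is independent of the other rows. Sections B.2 and B.3 used nothing else, so $\|e^{(j)}\|_\Sigma\asymp\|\Gamma z^j\|$ for all $j$. By (9),
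$$V(\lambda_u)=\sum_js_j^{-1}(H^{-1})_{jj}^2\|e^{(j)}\|_\Sigma^2\asymp\sum_jw_j^2\|\Gamma z^j\|^2 .$$

If $u\le1$, then $\|\Gamma\|_F^2/\|\Gamma\|^2\ge\phi(\kappa/b)\ge c_0\log^2n$. The Hanson–Wright property then gives $\|\Gamma z^j\|\asymp\|\Gamma\|_F$ for all $j$. If $u>1$, the weights are comparable to each other, and Bernstein's inequality applies to the sum. In both cases,
$$V(\lambda_u)\asymp\|\Gamma\|_F^2\sum_jw_j^2\asymp\tilde V(u).\qquad∎$$

## Appendix C. Near the pole: proof of Proposition 5

We keep the notation and events of Appendix B. By hypothesis, $\|\Gamma\|\le\kappa/b$ and $\|\Gamma\|_F^2=(\kappa/b)^2m/c_1$.

Consider the sets $J$ of at most $m/c_2$ indices whose scales are exactly those lying in some interval. There are at most $n^2$ such sets. For each of them, apply Lemma 7(a,b) with $P$ the projection on $J$ and $q=m/c_2$. Let $Z_J$ consist of the rows indexed by $J$. If $c_2/c_1$ is large, then for all these sets,
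$$Z_J\Gamma^2Z_J^\top\succeq\tfrac34\|\Gamma\|_F^2\,I,\qquad\|Z_J\Gamma f\|\le\tfrac14\|\Gamma\|_F\|f\|.$$
Expanding the square shows that every $a'$ supported on $J$ satisfies
$$\|f-\Gamma Z^\top a'\|\ge\tfrac12\|\Gamma\|_F\|a'\|.\tag{10}$$

Theorem 1 covers $\lambda\ge\lambda_u$. By its first part, every other $\lambda>-\mu_n$ equals $\lambda_u-\delta$ with $0<\delta<3u\tau$. Define
$$J=\{j:|d_j-\delta|\le\epsilon d_j\}.$$
On $J$ we have $d_j\le6u\tau$ and $|d_j-\delta|\le6\epsilon u\tau$. Since $\tau_k\ge\tau$, the scales indexed by $J$ are those in an interval of length at most $12\epsilon u$. So (10) applies to $J$.

Write $a=a'+a''$, with $a'$ supported on $J$ and $a''$ on its complement. Outside $J$ we have $|(D_\lambda)_{jj}|\ge\epsilon D_{jj}$, so (7) gives
$$\epsilon\,\alpha(a'')\le C\|e\|_\Sigma+(C/b)\,\alpha(a).$$
On $J$ we have $D_{jj}\le6Lm\kappa$, so
$$\alpha(a')\le\sqrt{6Lm}\,\kappa\|a'\|\le Cb\,\|\Gamma\|_F\|a'\|.$$
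By (10), (5) and $\eta=C/b$,
$$\alpha(a')\le Cb\,\|e\|_\Sigma+C\alpha(a'').$$
The constant in front of $\alpha(a'')$ does not depend on $b$. Combining the bounds on $a'$ and $a''$ gives
$$\alpha(a)\le C(b+1/\epsilon)\|e\|_\Sigma+\frac C{\epsilon b}\,\alpha(a).$$
Since $\epsilon b\ge c_2$, the last term can be absorbed when $c_2$ is large. Together with Section B.3, this proves
$$\alpha(a)\lesssim\|e\|_\Sigma\qquad\text{for all }\lambda>-\mu_n.\tag{11}$$
By (5), $\tilde B(u)\le b^2\|f\|^2\lesssim B(\lambda)$. ∎

## Appendix D. The scales: proof of Lemma 6

With probability at least $1-1/n$, every interval $I$ satisfies
$$\tfrac12n\,\mathbb P(s\in I)-C\log n\le\#\{j:s_j\in I\}\le2n\,\mathbb P(s\in I)+C\log n.$$
Indeed, after the quantile transform, it suffices to apply Chernoff's bound to the intervals with endpoints in $\frac1n\mathbb Z$. Part 1 follows, and so does $s_{\min}-s_-\le Ch_0$, where $h_0=(\log n/n)^{1/\beta}$.

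Let $F(h)=\#\{j:\Delta_j\le h\}$, so that $T_q(u)=q\int_0^\infty F(h)(u+h)^{-q-1}\,dh$. Part 2 is immediate for $u\ge1$, so let $u\le1$.

If $\beta\le1$, then
$$\tfrac12n\,\mathbb P(s-s_-\le h)-C\log n\le F(h)\le Cn\,\mathbb P(s-s_-\le h)+C\log n.$$
The logarithmic terms contribute at most $Cu^{-q}\log n$ to $T_q$. Since $\bar T_q(u)\ge nu^{\beta-q}/C$, they are absorbed when $u\ge u_0$ and $c_3$ is large.

If $\beta>1$, then $F(h)\le Cn(h^\beta+h\,h_0^{\beta-1})+C\log n$. The sum in part 3 equals
$$\frac{F(y)}{u+y}+\int_0^y\frac{F(h)}{(u+h)^2}\,dh,$$
which gives the stated bound. Taking $y=1$ shows that $T_1(u)\le Cn$. Finally, $T_1(u)\ge n/(1+L)$ always holds. ∎

## Appendix E. The limiting gain: proof of Theorem 4

All limits are in probability. Rescale $\theta^*$ and $v$ so that $\|g\|=1$, which makes $B_0=(\tau/n)^2$. The hypotheses give
$$\tau_k/\tau\to1,\qquad\|\Sigma_{\mathrm t}\|_F^2\le\lambda_{k+1}\tau_k=o(\tau^2/n),\qquad\phi(\tau/n)=o(n).$$
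Whenever $\kappa(u)\asymp\tau/n$, the index $k$ of Theorem 1 eventually equals the given $k$. Put $\mathcal I(u)=\mathbb E[s/(u+s-s_-)]$ and $\mathcal I=\mathcal I(0)$.

### E.1 Away from the pole

Fix $u>0$. It is eventually admissible, and $\tau\operatorname{tr}W/n\to\mathcal I(u)$. Lemma 7 now gives
$$\|W^{1/2}EW^{1/2}\|\to0,\qquad\|W^{1/2}Z_{\mathrm t}\Sigma_{\mathrm t}\|^2=o(\tau/n),\qquad\Big\|\frac{Z_{\mathrm h}^\top WZ_{\mathrm h}}{\operatorname{tr}W}-I\Big\|\to0.$$

Consider equation (8). Uniformly over $\lambda\ge\lambda_u$, its right side is $g+o(1)$, and the matrix on its left side is at most $(1+o(1))\operatorname{tr}(W)I$. At $\lambda_u$ that matrix equals $\operatorname{tr}(W)(I+o(1))$, and $\|e_{\mathrm t}\|_{\Sigma_{\mathrm t}}=o(\tau/n)$. Theorem 1 gives $v^2V(\lambda_u)=o(B_0)$. Hence
$$\inf_{\lambda\ge\lambda_u}R(\lambda)=(1+o(1))\,B_0/\mathcal I(u)^2.\tag{12}$$

The same argument at $\lambda=0$, where $W=I/\tau_k$, gives $\inf_{\lambda\ge0}R=(1+o(1))B_0$. Letting $u\downarrow0$ shows that the lower limit of $G$ is at least $\mathcal I^2$. This settles the case $\beta\le1$.

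### E.2 Up to the pole

Let $\beta>1$. Take $D$ and $W$ at $u=u_*$, so that (11) holds. Here $u_*\asymp\phi(\tau/n)/n$, so $u_*\to0$ and $nu_*/\log n\to\infty$.

Fix a small $y>0$ and let $J=\{j:\Delta_j\le y\}$. Let $W_J$ and $W_{J^c}$ be the parts of $W$ on $J$ and on its complement. By Lemma 6(3) and the law of large numbers,
$$\operatorname{tr}W_J\le(Cy^{\beta-1}+o(1))\operatorname{tr}W,\qquad\tau\operatorname{tr}W/n\to\mathcal I.$$
By (12), it remains to bound the bias for $-\mu_n<\lambda\le\lambda_{y^2}$. For these $\lambda$ and for $j\notin J$, we have $|(D_\lambda)_{jj}-D_{jj}|\le(y+o(1))D_{jj}$.

We test equation (6) against $\psi=W_{J^c}Z_{\mathrm h}g$. Let $a_J$ be the part of $a$ on $J$. The identity $g=\Sigma_{\mathrm h}^{-1}\zeta+Z_{\mathrm h}^\top a$ gives
$$\begin{aligned}1={}&\langle\psi,Z_{\mathrm h}\zeta\rangle+\langle g,\Sigma_{\mathrm h}^{-1}\zeta\rangle+\langle\psi,Y_{\mathrm t}\theta^*_{\mathrm t}\rangle\\&+\langle Z_{\mathrm h}g,a_J\rangle+\langle\psi,(D-D_\lambda)a\rangle-\langle E\psi,a\rangle.\end{aligned}$$

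Put $\mathcal E=\operatorname{tr}(W)\|e\|_\Sigma$. By (11) and (3), $\|a\|_D\le C\mathcal E/\sqrt{\operatorname{tr}W}$ and $\|\psi\|_D\le C\sqrt{\operatorname{tr}W}$. Also $\|W_{J^c}\|\le L/(y\tau)$. We bound the six terms in order, uniformly in $\lambda$.

1. The first is at most $(1+o(1))\mathcal E$, by Lemma 7(c) applied to $W_{J^c}$.
2. The second is $o(1)\mathcal E$, because $1/\lambda_k=o(\operatorname{tr}W)$.
3. The third is $o(1)$, by (4).
4. The fourth is at most $\|Z_{\mathrm h}g\|_{W_J}\|a\|_D$. Given the scales, $\|Z_{\mathrm h}g\|^2_{W_J}$ has mean $\operatorname{tr}W_J$.
5. The fifth is at most $C(y+o(1))\mathcal E$.
6. The sixth is at most $\|E\psi\|_W\|a\|_D$. Lemma 7(b) applied to $W_{J^c}$ gives $\|E\psi\|_{W_{J^c}}=o(1)\|\psi\|_D$. For $j\in J$ we have $(E\psi)_j=\langle z^j_{\mathrm t},\Sigma_{\mathrm t}Z_{\mathrm t}^\top\psi\rangle$. The second vector depends only on rows outside $J$, and its norm is at most $C$ by (2). So, given those rows, $\|E\psi\|^2_{W_J}$ has mean at most $C\operatorname{tr}W_J$.

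Apply Markov's inequality in items 4 and 6. With probability at least $1-Cy^{(\beta-1)/2}-o(1)$, simultaneously for all $\lambda$ in the range,
$$1-o(1)\le\big(1+Cy+Cy^{(\beta-1)/4}+o(1)\big)\operatorname{tr}(W)\sqrt{B(\lambda)}.$$
Let $n\to\infty$ and then $y\downarrow0$. Together with (12), this gives $\inf_{\lambda>-\mu_n}R\ge(1-o(1))B_0/\mathcal I^2$. Hence $G\to\mathcal I^2$. ∎
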